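# ON THE NUMERICAL RANK OF THE INTERACTION BETWEEN ARBITRARY SETS OF POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical rank of the interaction between two disjoint finite sets in $\mathbb R^d$ is estimated from both sides by a geometric count. One finds the closest pair of points from opposite sets, removes all points nearer to the pair than its length, and repeats. If this takes $m$ steps, the rank to entrywise relative precision $\varepsilon\le cm^{-1/2}$ lies between $cm-1$ and $Cm\log^d(1/\varepsilon)$, with constants independent of the number and position of the points. The kernel may be any asymptotically smooth function whose modulus is comparable to $|x-y|^{-s}$ with $s>0$, or $\log|x-y|$ (for which the precision is absolute). For $N$ points and $\varepsilon\le cN^{-1/2}$, the cuts of one graph of bounded degree give the ranks of all $2^N$ off-diagonal blocks in the same sense. In this range of precision, two results follow for every point set, up to powers of logarithms. We construct a randomized direct solver that is as fast as the best one based on sparse embedding and symmetric-pattern elimination, a class that includes recursive skeletonization on every tree. We also show that a fast multipole method can be arranged to communicate as little as any linear algorithm.

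**Key words.** numerical rank, skeletonization, direct solver, fast multipole method, lower bounds

**AMS subject classifications.** 65F55, 65F05, 65R20, 68Q17

## 1. Introduction.

The fast algorithms of potential theory depend on the low numerical rank of the matrices

$$A(S,T)=[K(x,y)]_{x\in S,\;y\in T},\tag{1.1}$$

where $S$ and $T$ are disjoint finite sets in $\mathbb R^d$ and $K$ is a nonoscillatory kernel. Cheng, Gimbutas, Martinsson, and Rokhlin [10] showed that a matrix of rank $k$ is stably represented by a $k\times k$ submatrix, its skeleton, and they built a direct solver on this fact. They noted that the cost of the recursive form of the solver [21] depends on the geometry of the contour [10, Remark 10]. Two questions arise. How large is the skeleton for a given geometry? And how fast can such a solver be made on a given set of points?

Several classes of estimates are available. For well-separated sets, series expansions give a rank that depends only on the precision [11, 8]. For adjacent boxes filled with uniformly distributed points, subdivision gives upper bounds in terms of the common boundary [13, 16]; the usual complexity estimates for direct solvers rest on these (see the survey [20]). For the Cauchy kernel, singular values are bounded through rational approximation [5]. These are upper bounds for particular configurations or kernels, and they leave open whether another grouping of the points would do much better. We know of no earlier two-sided estimate for general kernels and arbitrary point sets with constants independent of the sets.

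In this paper, we show that the rank is governed by the following procedure.

> Find a closest pair $x\in S$, $y\in T$, breaking ties arbitrarily, and set $\ell=|x-y|$. Remove from $S$ and $T$ every point at a distance less than $\ell$ from $x$ or from $y$. Repeat until one of the sets is empty.

Let $m(S,T)$ be the number of steps. For the kernels specified in section 2, and for an entrywise precision $\varepsilon\le c\,m(S,T)^{-1/2}$, we prove that

$$c\,m(S,T)-1\;\le\;\operatorname{rank}_\varepsilon A(S,T)\;\le\;C\,m(S,T)\log^d(1/\varepsilon).\tag{1.2}$$

The two sets may interlace in any manner and on any number of scales. The kernel need not be symmetric, positive, homogeneous, or translation invariant.

We then associate with any set $X$ of $N$ points a graph $H$ of bounded degree. For $\varepsilon\le cN^{-1/2}$, the estimate (1.2) holds for every block $A(S,X\setminus S)$ with $m$ replaced by the number of edges of $H$ leaving $S$. The optimal compression of a dense matrix thus becomes a problem about cuts in a sparse graph. This leads to a direct solver whose cost, on every $X$, is within a polylogarithmic factor of the best that can be achieved by introducing auxiliary unknowns and eliminating on the symmetrized sparsity pattern. It also determines, to within such a factor, the communication needed to apply the matrix by a linear algorithm.

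The results have limitations. The lower bounds require a kernel that is as large as its order of singularity suggests; the double layer kernel, which vanishes on flat boundaries, is not covered. Solvers that recompress their fill-in [14, 22] lie outside the class with which we compare, and they can be faster. Operation counts refer to exact arithmetic, and no numerical experiments are reported.

*Remark 1.* Several of our tools are borrowed. The estimation of singular values by piecewise polynomial approximation goes back to Birman and Solomyak [7], and polynomials on groups of points are used for compression in [3]. The graphs that we call thin are the lanky graphs of Le and Than [18]. The graph $H$ is a form of the communication graph of the fast multipole method, whose separators were bounded by Teng [27]; we build it on a tree of nets, as in [12]. For a given sparse matrix, lower bounds for elimination on grids appear in [15], and nearly optimal orderings in [2]. Ranks are used to bound communication in [1]. The main new ingredient is the lower bound in (1.2).

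Section 2 fixes the notation and quotes two results on graphs. The estimate (1.2) is proved in section 3, and $H$ is constructed in section 4. Section 5 contains the applications, and section 6 lists some remaining questions.

## 2. Preliminaries.

We write $\sigma_k$ for the $k$th singular value and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Throughout the paper, the kernel is of one of two types.

(i) For some $s>0$ and $C_0\ge1$, and all multi-indices $\beta$ in the $2d$ variables,

$$|\partial^\beta K(x,y)|\le C_0^{|\beta|+1}\,\beta!\,|x-y|^{-s-|\beta|},\tag{2.1}$$

$$|K(x,y)|\ge C_0^{-1}|x-y|^{-s}.\tag{2.2}$$

(ii) $K(x,y)=\log|x-y|$. In this case we set $s=0$, and (2.1) holds for $\beta\neq0$.

Type (i) includes $|x-y|^{-s}$ and the Cauchy kernel in the complex plane. The inequalities are needed only up to four times the diameter of the point set. Hence $e^{i\omega|x-y|}/|x-y|$ is included as well, with $C_0$ depending on the size of the set in wavelengths. The letters $c$ and $C$ denote positive constants that depend only on $d$, $s$, and $C_0$, unless stated otherwise.

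For a set $X$ of $N\ge3$ points, $A$ is the matrix with entries $K(x,y)$ off the diagonal and arbitrary entries on it. We assume that $0<\varepsilon\le1/3$ and set

$$p=\log^d(1/\varepsilon).$$

A matrix $B$ is an *$\varepsilon$-approximation* of $A$, or of $A(S,T)$, if

$$|B(x,y)-K(x,y)|\le\varepsilon|x-y|^{-s}\qquad(x\ne y).\tag{2.3}$$

The least rank of an $\varepsilon$-approximation of $A(S,T)$ is $\operatorname{rank}_\varepsilon A(S,T)$. By [10, Theorem 3], such an approximation has a stable skeleton of this size. Nonzero quadrature weights change neither ranks nor relative errors, so we omit them.

By (2.1) and Taylor's theorem, there is a constant $\kappa\in(0,1/2]$ with the following property. For some degree $q\le C\log(1/\varepsilon)$, the Taylor polynomial of $K$ at $(x_0,y_0)$ satisfies (2.3) whenever

$$|x-x_0|+|y-y_0|\le\kappa|x_0-y_0|.\tag{2.4}$$

The polynomials of degree at most $q$ on $\mathbb R^d$ form a space of dimension at most $Cp$.

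A *pair* consists of two distinct points, and its *length* is the distance between them. A finite family of pairs, possibly with repetitions, is *$\theta$-thin* if for every ball, of any radius $r$, at most $\theta$ pairs of length at least $r$ have an endpoint in the ball. A graph on $X$ is $\theta$-thin if its edges are; its degrees are then at most $\theta$. Pairs $e_i$ of lengths $\ell_i$ are *$R$-separated* if

$$\operatorname{dist}(e_i,e_j)\ge R\min(\ell_i,\ell_j)\qquad(i\ne j).\tag{2.5}$$

In a graph, $\partial S$ is the set of edges with exactly one end in $S$. For a set $Y$ of at least two vertices, $b(Y)$ is the least number of edges joining the two parts of a partition of $Y$ in which each part has at least $|Y|/3$ vertices.

The first result that we quote combines the partitioning methods of [17, 24] with the approximate maximum flows of [23].

**THEOREM 1.** *Let $Y$ be a set of at least two vertices in a graph of bounded degree with $N$ vertices. In $O(|Y|\log^CN)$ operations, and with probability at least $1-N^{-2}$, one can split $Y$ into two parts that have at least $c|Y|$ vertices each and are joined by $O(b(Y)\log^CN)$ edges.*

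The second is the approximate max-flow min-cut theorem of [19, 4], followed by randomized rounding [25].

**THEOREM 2.** *Consider a connected network with $n$ vertices whose links have capacities at least $1$, and $k\ge 2$ pairs of its vertices. Suppose that the number of pairs separated by any cut is at most $\lambda$ times the capacity of the cut. Then the pairs can be joined by paths so that the number of paths through any link is $O((1+\lambda)\log(nk))$ times its capacity.*

## 3. Analytical apparatus.

The main result of the paper is the following.

**THEOREM 3.** *Let $K$ be of type* (i) *or* (ii), *and let $S$ and $T$ be disjoint nonempty finite sets. Let $\ell_1\le\dots\le\ell_m$ be the lengths of the pairs found by the procedure of section 1.*

(a) *$A(S,T)$ has an $\varepsilon$-approximation of rank at most $Cpm$.*

(b) *If $\varepsilon\le cm^{-1/2}$, every $\varepsilon$-approximation of $A(S,T)$ has rank at least $cm-1$.*

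(c) *$\sigma_k(A(S,T))\ge c\,\ell_n^{-s}$ whenever $n\le m$ and $1\le k\le cn$.*

The lower bounds are a special case of a statement that we will use repeatedly.

**THEOREM 4.** *Suppose that $n\ge1$ pairs of lengths at most $\ell$, each joining $S$ to $T$, form a $\theta$-thin family. Then, with $c$ depending also on $\theta$,*

$$\sigma_k(A(S,T))\ge c\,\ell^{-s}\qquad(1\le k\le cn).$$

*Moreover, every $\varepsilon$-approximation of $A(S,T)$ with $\varepsilon\le cn^{-1/2}$ has rank at least $cn-1$.*

The submatrix determined by the pairs need not be close to a diagonal one, since the kernel may decay slowly and the pairs may be nested. We will instead write it as a triangular matrix plus a remainder. The remainder may have a large norm, but most of its singular values are small.

A *bump* is a smooth function $\varphi$ that is supported in a closed ball of some radius $\rho$ and satisfies $|\partial^\beta\varphi|\le\rho^{-|\beta|}$ for $|\beta|\le d$. For a function $g$ on a finite set $Y\subset\mathbb R^d$, let

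$$\|g\|_*=\inf\Big\{\sum_j|a_j|\;:\;g=\sum_ja_j\varphi_j\text{ on }Y,\text{ each }\varphi_j\text{ a bump}\Big\}.$$

This is a norm on $\mathbb C^Y$, and it dominates the maximum norm.

**LEMMA 1.** *Let $F$ be an $M\times M$ matrix whose columns are indexed by a set $Y\subset\mathbb R^d$ and whose rows satisfy $\|\cdot\|_*\le1$. Then $\sigma_k(F)\le C_dM/k$ for $1\le k\le M$, where $C_d\ge1$ depends only on $d$.*

*Proof.* Order $Y$ so that the points in any dyadic cube are consecutive. Given an integer $w$ with $1\le w\le M$, divide $Y$ into at most $2M/w$ groups of at most $w$ consecutive points. Let $\mathcal P$ be the space of functions on $Y$ that agree on each group with a polynomial of degree less than $d$. Then $\dim\mathcal P\le 2PM/w$, where $P$ is the dimension of the space of such polynomials.

Consider a bump $\varphi$ of radius $\rho$. For each integer $j\ge0$, its support is covered by $C2^{jd}$ dyadic cubes of diameter at most $2^{-j}\rho$. At most two groups meet a given cube without being contained in it. Hence at most $C2^{jd}$ groups of diameter greater than $2^{-j}\rho$ meet the support. On a group of diameter $\delta$, the bump differs from a polynomial of degree less than $d$ by at most $C\min(1,\delta/\rho)^d$. In the Euclidean norm, therefore,

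$$\operatorname{dist}(\varphi,\mathcal P)^2\le Cw\sum_{j\ge0}2^{jd}\,2^{-2jd}\le Cw.$$

By the triangle inequality, the same bound holds for every row of $F$. Thus $F$ is the sum of a matrix of rank at most $2PM/w$ and a matrix whose squared Frobenius norm is at most $CwM$.

If $k>4P$, take $w=\lceil4PM/k\rceil$. The rank is then at most $k/2$, so

$$(k/2)\,\sigma_k(F)^2\le CwM\le CM^2/k.$$

If $k\le4P$, it suffices to note that $\sigma_1(F)\le M$. ∎

**LEMMA 2.** *For every $C_1\ge1$ there is $c_1>0$, depending only on $C_1$ and $d$, with the following property. Let $L$ and $F$ be $M\times M$ matrices with columns indexed by $Y$. Suppose that $L$ is triangular with diagonal entries of modulus at least $1/C_1$, that the rows of $L$ satisfy $\|\cdot\|_*\le C_1$, and that the rows of $F$ satisfy $\|\cdot\|_*\le c_1$. Then*

$$\sigma_{\lceil M/4\rceil}(L+F)\ge c_1.$$

*Proof.* Let $h=\lceil M/2\rceil$. By Lemma 1 and the inequality $M^M/M!\le e^M$,

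$$C_1^{-M}\le|\det L|\le\sigma_h(L)^{M-h+1}\prod_{k<h}\frac{C_dC_1M}{k}\le\sigma_h(L)^{M-h+1}(eC_dC_1)^M.$$

Since $M-h+1\ge M/2$, it follows that $\sigma_h(L)\ge(eC_dC_1^2)^{-2}$. For $k=\lceil M/4\rceil$ we have $2k-1\le h$, so Weyl's inequality and Lemma 1 give

$$\sigma_h(L)\le\sigma_k(L+F)+\sigma_k(F)\le\sigma_k(L+F)+4C_dc_1.$$

It remains to choose $c_1$ small. ∎

The next lemma selects pairs that have an empty neighborhood at one end.

**LEMMA 3.** *Let $R\ge100$. A $\theta$-thin family of $n$ pairs contains at least $cn/(\theta R^d)$ pairs $e_i$ that are $R$-separated, and each of which has an endpoint at a distance of at least $\ell_i/20$ from all the other selected pairs.*

*Proof.* Select a shortest pair, of length $\ell$, discard the other pairs at a distance less than $R\ell$ from it, and repeat. By thinness, each step consumes at most $C\theta R^d$ pairs. The selected pairs are $R$-separated. We show that at least half of them have an endpoint as required.

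Say that $e_j$ is *attached* to $e_i$ if $j\ne i$ and $\operatorname{dist}(e_i,e_j)<\ell_i/10$. By (2.5), this forces $\ell_j<\ell_i/1000$. Again by (2.5), no pair is attached to two pairs of equal length. Define the *parent* of $e_j$ to be the shortest pair to which it is attached, if there is one. This makes the pairs into a forest.

Suppose that an endpoint $z$ of $e_i$ is at a distance less than $\ell_i/20$ from another pair. That pair is shorter than $e_i$. Starting from it, pass from child to parent for as long as the parent exists and is shorter than $e_i$. Let $e_j$ be the last pair reached, and let $\delta=\operatorname{dist}(z,e_j)$. The lengths grow by a factor of at least 1000 at each step, so

$$\delta\le\ell_i/20+\ell_j\le\ell_i/20+\delta/R.$$

Hence $\delta<\ell_i/10$, and $e_j$ is attached to $e_i$. Its parent is not shorter than $e_i$, so its parent is $e_i$.

If this happens at both ends of $e_i$, then $e_i$ has two children, since one child is too short to be within $\ell_i/10$ of both ends. Fewer than half of the vertices of a forest have two or more children. ∎

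*Proof of Theorem 4.* Let $R\ge128$ be a power of two, to be chosen in terms of the kernel and $d$, and apply Lemma 3. The assumptions on $K$ are invariant under transposition. We may therefore assume that, for at least half of the selected pairs, the endpoint provided by the lemma belongs to $S$. We keep these pairs $(x_i,y_i)\in S\times T$. They satisfy

$$|x_i-y_j|\ge\ell_i/20\qquad\text{for all }i,j.\tag{3.1}$$

We will construct a set $Y$ of $M\ge cn-1$ of the points $y_i$, and a matrix $D$ with $M$ rows, with three properties:

1. $DA(S,Y)=L+F$, where $L$ and $F$ satisfy the hypotheses of Lemma 2.
2. $\|D\|_2\le2\ell^s$.
3. For every $\varepsilon$-approximation $B$, the entries of $D(A(S,Y)-B(S,Y))$ are at most $C\varepsilon$ in modulus.

Fix a smooth radial function $\chi$ with $\chi(z)=1$ for $|z|\le1/2$ and $\chi(z)=0$ for $|z|\ge1$.

*Kernels of type* (i). Number the pairs by nondecreasing length, and let $Y$ consist of all the $y_i$. Let the $i$th row of $DA(S,Y)$ be

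$$g_i(y)=\ell_i^sK(x_i,y).$$

Property 2 is clear, and property 3 follows from (3.1).

Set $\chi_\mu(y)=\chi\big((y-x_i)/(2^\mu\ell_i)\big)$ for integers $\mu$. By (2.1), the function $(\chi_\mu-\chi_{\mu-1})g_i$ is $C2^{-\mu s}$ times a bump. By (3.1), $\chi_{-5}$ vanishes on $Y$, so these functions, summed over $\mu\ge-4$, give $g_i$ on $Y$. Let the $i$th row of $L$ be the sum of the terms with $2^\mu\le R$, and the $i$th row of $F$ the sum of the others. The norms $\|\cdot\|_*$ of these rows are at most $C$ and $CR^{-s}$, respectively, with $C$ independent of $R$.

The entries of $L$ are $\chi\big((y_j-x_i)/(R\ell_i)\big)g_i(y_j)$. They vanish for $j>i$ by (2.5), and have modulus at least $1/C_0$ for $j=i$ by (2.2). Property 1 thus holds once $R$ is large enough.

*The logarithmic kernel.* Here we take differences of rows in order to obtain decay. Among the points $x_i$, select two closest ones, at a distance $\rho$. Discard the other points at a distance less than $4\rho$ from either, and repeat while at least two points remain. Each step consumes at most $C$ points, because the remaining points are at least $\rho$ apart.

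Denote the $i$th couple so selected by $x_i,x_i'$, and its distance by $\rho_i$. The notation is chosen so that the pair $(x_i,y_i)$, of length $\ell_i$, is no longer than the pair containing $x_i'$. By (2.5), $\rho_i\ge R\ell_i$.

If $j>i$ and $|y_j-x_i|<2\rho_i$, then $\ell_j>2\rho_i$, since $|x_j-x_i|\ge4\rho_i$. By (2.5), there is at most one such $j$ for each $i$. Joining $i$ to this $j$ gives a forest. We color it with two colors and keep the larger class. Let $Y$ be the set of the remaining points $y_i$. It has at least $cn-1$ elements, and

$$|y_j-x_i|\ge2\rho_i\qquad(j>i).\tag{3.2}$$

Set $\lambda_i=\log(\rho_i/\ell_i)\ge\log R$, and let the $i$th row of $DA(S,Y)$ be

$$g_i(y)=\frac1{\lambda_i}\log\frac{|y-x_i'|}{|y-x_i|}=\frac1{\lambda_i}\int_0^\infty\Big[\chi\Big(\frac{y-x_i}t\Big)-\chi\Big(\frac{y-x_i'}t\Big)\Big]\frac{dt}t.\tag{3.3}$$

The second equality is Frullani's formula. Properties 2 and 3 hold because the couples are disjoint and $\lambda_i\ge1$.

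Let the $i$th rows of $L$ and $F$ be the contributions of $t\le\rho_i$ and $t>\rho_i$, respectively. By (3.2), $L$ is triangular. By (3.1), the bracket in (3.3) vanishes on $Y$ for $t<\ell_i/20$. Hence the row of $L$ has norm at most $C(\lambda_i+\log20)/\lambda_i\le C$. For $t>\rho_i$, the bracket is $C\rho_i/t$ times a bump, so the row of $F$ has norm at most $C/\log R$. Finally,

$$g_i(y_i)\ge1-\frac{\log2}{\log R},$$

so the diagonal entries of $L$ are at least $1-C/\log R$. These constants do not depend on $R$, and property 1 holds for large $R$.

*Conclusion.* We may assume that $M\ge1$, since otherwise $n$ is bounded and the theorem is trivial for small $c$. Lemma 2 gives

$$\sigma_{\lceil M/4\rceil}(DA(S,Y))\ge c_1,$$

and the bound on the singular values follows from property 2. If $B$ is an $\varepsilon$-approximation of rank less than $M/8$, the Eckart–Young theorem and property 3 give

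$$c_1^2M/8\le\|D(A(S,Y)-B(S,Y))\|_{\rm F}^2\le C\varepsilon^2M^2.$$

Since $M\le n$, this is impossible for $\varepsilon\le cn^{-1/2}$. Thus $\operatorname{rank}B\ge M/8$. ∎

*Proof of Theorem 3.* The pairs found by the procedure are 1-separated. Those of length at least $r$ are therefore at least $r$ apart, and the family is $3^d$-thin. Theorem 4, applied to the first $n$ pairs, gives (c) and, for $n=m$, (b).

To prove (a), let $S_i$ and $T_i$ be the sets that remain before step $i$, so that $\operatorname{dist}(S_i,T_i)=\ell_i$. The blocks

$$(S_i\setminus S_{i+1})\times T_i,\qquad S_{i+1}\times(T_i\setminus T_{i+1}),\qquad i=1,\dots,m,$$

partition $S\times T$. The set $S_i\setminus S_{i+1}$ lies in two balls of radius $\ell_i$, so it splits into at most $C$ sets of diameter at most $\kappa\ell_i$. On each of these, expand $K$ in $x$ about one of its points. Condition (2.4) holds with $y_0=y$ for every $y\in T_i$. The first block thus has an $\varepsilon$-approximation of rank at most $Cp$, and the second is treated in the same way. ∎

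*Remark 2.* The inequality (2.2) was used only at the pairs $(x_i,y_i)$. The theorems therefore extend to matrix-valued kernels whose entries satisfy (2.1) and whose norm satisfies (2.2), such as the three-dimensional Stokeslet. For the lower bounds, one selects an entry that is the largest for a fixed fraction of the pairs.

## 4. Numerical apparatus.

In this section we construct a single approximation of $A$ that is nearly optimal for all splittings of $X$ at once.

**THEOREM 5.** *Let $K$ be of type* (i) *or* (ii). *For every set $X$ of $N$ points, one can construct in $O(N\log^CN)$ operations a $C$-thin graph $H$ on $X$, possibly with multiple edges, that has the following properties.*

(a) *For every $\varepsilon$ there is an $\varepsilon$-approximation $\tilde A$ of $A$, with the same diagonal, that can be applied to a vector by passing at most $Cp$ numbers along each edge of $H$. Each number sent or output by a point is a linear function of its own input and of the numbers it has received.*

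(b) *For every $S\subset X$,*

$$\operatorname{rank}\tilde A(S,X\setminus S)\le Cp\,|\partial S|.\tag{4.1}$$

(c) *If $\varepsilon\le cN^{-1/2}$, then for every $\varepsilon$-approximation $B$ and every $S\subset X$,*

$$\operatorname{rank}B(S,X\setminus S)\ge c\,|\partial S|-1.\tag{4.2}$$

*Proof.* The proof has five steps.

*Step 1: The tree.* Set $X_j=X$ for all integers $j$ such that $2^j$ does not exceed the least distance in $X$. Let $X_{j+1}$ be a maximal subset of $X_j$ whose points are at least $2^{j+1}$ apart. A *node* is a couple $(j,x)$ with $x\in X_j$; it has level $j$, position $x$, and size $2^j$. Its parent is $(j+1,x')$, where $x'$ is a point of $X_{j+1}$ nearest to $x$. Thus $|x-x'|<2^{j+1}$, and a node has at most $C$ children.

Each $y\in X$ has an ancestor $(j,y_j)$ on every level, with $|y-y_j|<2^{j+1}$. The *cell* of a node is the set of points of which it is an ancestor.

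*Step 2: The approximation.* Let $\Lambda=4/\kappa$. Given $x\ne y$, let $j$ be the highest level at which $|x_j-y_j|\ge\Lambda2^j$. Then

$$|x_j-y_j|<\Lambda2^{j+1}+2^{j+2}\le3\Lambda2^j.$$

We call $(j,x_j)$ and $(j,y_j)$ *partners*. Any two points from their respective cells lead to the same partners, so the products of the cells of partners partition the off-diagonal entries of $A$. On each such block, (2.4) holds with $(x_0,y_0)=(x_j,y_j)$. We define $\tilde A$ there by the Taylor polynomial of degree $q$.

Call $(j,x)$ *active* if another point of $X_j$ lies at a distance less than $3\Lambda2^j$ from $x$. Nodes that have a partner or a sibling are active. Let $G$ be the graph whose vertices are the active nodes and the points of $X$, the latter having size zero. Join partners to each other, and join each vertex to its nearest active proper ancestor, if it has one.

The degrees of $G$ are bounded. Indeed, a node has at most $C$ partners. Descending from an active node, one follows a single chain of nodes, which reaches an active node, or splits into at most $C$ active nodes, or represents a single point.

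The product $\tilde Au$ is evaluated on $G$ as in the fast multipole method [11]. The moments $\sum u_yy^\beta$, $|\beta|\le q$, of each cell are accumulated upward and exchanged between partners. Each active node converts the moments of its partners into a polynomial of degree at most $q$, adds the polynomial received from above, and passes the sum down. Each point evaluates the polynomial it receives and adds the diagonal term. Every edge carries at most $Cp$ numbers.

*Step 3: The graph $H$.* Let $(j,x)$ be active, and let $y\in X_j$ be another point with $|x-y|<3\Lambda2^j$. The two points cannot both belong to $X_i$ if $2^i\ge3\Lambda2^j$. For at least one of them, therefore, the highest level at which it survives lies between $j$ and $j+C$. We make such a point the *host* of the node. Each point also hosts itself.

A point hosts nodes from at most $C$ levels, and at most $C$ nodes from each level. Let $H$ be obtained from $G$ by identifying each vertex with its host and deleting loops. Then $H$ has bounded degree, and (a) holds.

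If $u$ vanishes on $S$, the values of $\tilde Au$ on $S$ are linear functions of the numbers that enter $S$. This proves (b).

*Step 4: Thinness.* Fix a ball of radius $r$. Consider an edge $\{v,v'\}$ of $G$ whose hosts are at least $r$ apart, the host of $v$ lying in the ball. The distance between the hosts is at most $C_2$ times the larger of the two sizes, for a constant $C_2$. Let $i$ be the least integer with $2^i\ge r/C_2$. Then one of $v,v'$ has size at least $2^i$.

If $v$ has size at least $2^i$, its host belongs to $X_i$. The ball contains at most $C$ points of $X_i$, so there are at most $C$ choices of $v$.

Otherwise, $v'$ is the nearest active proper ancestor of $v$ and has level at least $i$. It is then determined by the ancestor of $v$ on level $i$. That ancestor lies within $Cr$ of the ball, so there are at most $C$ choices of $v'$.

Since $G$ has bounded degree, $H$ is $C$-thin. Theorem 4, applied to the at most $CN$ edges of $\partial S$, gives (c).

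*Step 5: The cost.* To pass from $X_j$ to $X_{j+1}$, take a closest pair. If its length is less than $2^{j+1}$, keep one of its points, delete the at most $C$ other points nearer to it than $2^{j+1}$, and repeat. Levels on which nothing is deleted are skipped. With closest-pair maintenance [6] and range searching, this takes $O(N\log^CN)$ operations.

The active nodes lie near their hosts in both level and position. They, their parents, and their partners are therefore found by $O(N)$ range queries with answers of bounded size. Finally, an inactive node has the same position as its parent, so nearest active ancestors are found by sorting the active nodes at each position. ∎

*Observation 1.* If $B$ is nonsingular, the blocks $B(S,X\setminus S)$ and $B^{-1}(S,X\setminus S)$ have the same rank. Hence (4.1) and (4.2) hold equally for the inverses of $\tilde A$ and $B$, whenever these exist.

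## 5. Application: Direct solvers and multipole methods that are nearly optimal for every point set.

Subsection 5.1 defines a class of direct solvers and bounds their cost from below. Subsection 5.2 constructs a solver that attains the bound up to logarithms. Subsection 5.3 treats communication, and subsection 5.4 gives two examples. Throughout the section, $\varepsilon\le cN^{-1/2}$.

### 5.1. A lower bound for elimination.

An *elimination scheme* consists of a square matrix $\hat B$, indexed by a finite set $V\supset X$, together with an ordering of $V$. We require that the block of $\hat B$ on $U=V\setminus X$ be nonsingular, and that the Schur complement $B$ on $X$ be an $\varepsilon$-approximation of $A$. The number and the meaning of the auxiliary unknowns are unrestricted.

Join two indices if either of the corresponding entries of $\hat B$ is nonzero. Remove the indices in the given order, each time joining all remaining neighbors of the removed index to each other. The *front size* $f_v$ is one plus the number of neighbors that $v$ has when it is removed. As usual, $\sum f_v^2$ measures the cost of the factorization, and $\sum f_v$ measures the storage and the cost of a solve. We set

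$$W_\nu(X,\varepsilon)=\min\sum_{v\in V}f_v^\nu,\qquad\nu=1,2,\tag{5.1}$$

the minimum being taken over all elimination schemes. Clearly $W_\nu\ge N$.

Recursive skeletonization on any binary tree, with skeleton sizes $k_\tau$, yields such a scheme with $\sum f_v^\nu\le C\sum_\tau(1+k_\tau)^{\nu+1}$. The auxiliary unknowns are the charges and potentials on the skeletons (see [9, 13]).

**LEMMA 4.** *Let $b$ refer to any $\theta$-thin graph on $X$, and let $Y_1,Y_2,\dots$ be disjoint subsets of $X$ with at least two points each. Then, with all constants depending also on $\theta$,*

$$\sum_ab(Y_a)^{\nu+1}\le C\,W_\nu(X,\varepsilon),\qquad\nu=1,2.$$

*Proof.* Fix an elimination scheme. Suppose first that $V$ is partitioned into $V_1$, $V_2$, and $Z$, with no edge of the graph of $\hat B$ joining $V_1$ to $V_2$. Let $X$ be partitioned into $S\subset V_1\cup Z$ and $T\subset V_2\cup Z$. Since $B$ is a Schur complement,

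$$\operatorname{rank}B(S,T)=\operatorname{rank}\hat B(S\cup U,T\cup U)-|U|.$$

Deleting the rows and columns in $Z$ from the matrix on the right leaves two diagonal blocks. One has $|U\cap V_1|$ columns, and the other has $|U\cap V_2|$ rows. Hence

$$\operatorname{rank}B(S,T)\le2|Z|.\tag{5.2}$$

Now fix an integer $k\ge1$. With a large constant $C_3$ to be chosen, set

$$Z_k=\{v:f_v>k\},\qquad I=\{a:b(Y_a)\ge C_3k\}.$$

When $Z_k$ is deleted from the graph of $\hat B$, all fronts have size at most $k$, so the remaining graph has treewidth less than $k$. For each $a\in I$, we can therefore delete at most $k$ further vertices so that no component contains more than half of $Y_a$ (see [26]). Let $Z$ be the set of all deleted vertices, so that $|Z|\le|Z_k|+k|I|$.

By a *piece* we mean a component of what remains, or a single vertex of $Z$. For $a\in I$, no piece contains more than half of $Y_a$. The pieces can thus be collected into two classes, each containing at least a third of $Y_a$. Consequently, at least $b(Y_a)$ edges of the thin graph join points of $Y_a$ that lie in different pieces.

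Color the pieces independently with two equally likely colors, and let $S$ be the set of points of $X$ that receive the first color. For some coloring, $|\partial S|\ge\frac12\sum_{a\in I}b(Y_a)$. Theorem 4 and (5.2) give

$$\sum_{a\in I}b(Y_a)\le C\,(1+|Z_k|+k|I|).$$

If $I$ is nonempty, then $1+k|I|\le2C_3^{-1}\sum_{a\in I}b(Y_a)$. For large $C_3$ we conclude that

$$\sum_{a:\;b(Y_a)\ge C_3k}b(Y_a)\le C|Z_k|.$$

Multiply this inequality by $k^{\nu-1}$ and sum over $k\ge1$. The right side becomes at most $C\sum f_v^\nu$. The left side becomes at least $c\sum b(Y_a)^{\nu+1}$, the sum being over the sets with $b(Y_a)\ge C_3$. The other sets contribute at most $CN\le C\sum f_v^\nu$. ∎

### 5.2. The solver.

A *cluster tree* is a binary tree of subsets of $X$, obtained by splitting $X$ repeatedly down to single points. Let $k^*$ be the least value of $\max_\tau\operatorname{rank}B(\tau,X\setminus\tau)$ over all cluster trees and all $\varepsilon$-approximations $B$. We count the evaluation of a derivative of $K$ as one operation.

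**THEOREM 6.** *Let $K$ be of type* (i) *or* (ii), *let $\varepsilon\le cN^{-1/2}$, and suppose that the matrix $\tilde A$ of Theorem 5 is nonsingular. There is a randomized algorithm that, with probability at least $1-1/N$, does the following.*

(a) *In $O(N\log^CN)$ operations, it finds a cluster tree on which all blocks $\tilde A(\tau,X\setminus\tau)$ and $\tilde A(X\setminus\tau,\tau)$ have rank $O((1+k^*)\log^C(N/\varepsilon))$.*

(b) *In $O(W_2(X,\varepsilon)\log^C(N/\varepsilon))$ operations, it computes a factorization from which any system $\tilde Au=g$ is solved in $O(W_1(X,\varepsilon)\log^C(N/\varepsilon))$ operations.*

*Proof.* Construct $H$, and split $X$ recursively by means of Theorem 1. There are $N-1$ splittings, so all succeed with the stated probability. The tree then has $h\le C\log N$ levels. The set $E_\tau$ of edges joining the two children of a cluster $\tau$ satisfies

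$$|E_\tau|\le C\,b(\tau)\log^CN.\tag{5.3}$$

Every edge of $\partial\tau$ belongs to $E_\sigma$ for some proper ancestor $\sigma$ of $\tau$.

Let $Y\subset X$ have at least two points. In any cluster tree, descend into the child containing more of $Y$ until at most two thirds of $Y$ remains. The cluster reached contains at least a third of $Y$. Applying (4.2) to this cluster in an optimal tree, we get $b(Y)\le C(1+k^*)$. By (5.3), our tree satisfies $|\partial\tau|\le C(1+k^*)\log^CN$, and (a) follows from (4.1).

Next, Hölder's inequality gives

$$|\partial\tau|^{\nu+1}\le h^\nu\sum_\sigma|\partial\tau\cap E_\sigma|^{\nu+1}.$$

An edge belongs to $\partial\tau$ for at most two clusters on each level. We sum over $\tau$, use (5.3), and apply Lemma 4 to each level of the tree, obtaining

$$\sum_\tau|\partial\tau|^{\nu+1}\le2h^{\nu+1}\sum_\sigma|E_\sigma|^{\nu+1}\le C\,W_\nu(X,\varepsilon)\log^CN.\tag{5.4}$$

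It remains to describe the factorization. Take as unknowns the entries of $u$ and all numbers passed along the edges of $G$ in the evaluation of $\tilde Au$. Assign to each point $x$ the equations that define the numbers sent by the vertices it hosts, together with the equation stating that its output is $g_x$. The resulting square system is nonsingular, since its auxiliary block is unit triangular and its Schur complement is $\tilde A$. The equations of a point involve at most $Cp$ unknowns. An unknown is shared by two points only if it is passed along an edge of $H$ between them.

Process the clusters from the leaves to the root. At $\tau$, collect the equations left over by its children, or those assigned to it if it is a leaf. Among the unknowns not yet eliminated, consider those that occur in no equation outside $\tau$. Their columns are linearly independent, because the remaining system is nonsingular, so a QR factorization eliminates them. The equations left over involve only the at most $Cp|\partial\tau|$ unknowns on $\partial\tau$. Being linearly independent, they are no more numerous than these unknowns.

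At a cluster with children $\tau'$ and $\tau''$, we thus factor a matrix with at most $Cp(1+|\partial\tau'|+|\partial\tau''|)$ rows and columns; at a leaf the bound is $Cp$. The cost is cubic in this number, and the cost of applying the factors and back-substituting is quadratic. Forming the equations costs $O(N\log^C(N/\varepsilon))$ operations. Part (b) now follows from (5.4). ∎

### 5.3. Communication.

Suppose that the points of $X$ are distributed in an arbitrary way among $n$ processors. Each processor holds the entries of $u$ at its points and must obtain the corresponding entries of $Bu$, for some fixed $\varepsilon$-approximation $B$. In a *linear protocol*, every number sent or output by a processor is a linear function of its inputs and of the numbers it has received. The *multipole protocol* is that of Theorem 5(a), each point being served by its processor.

**THEOREM 7.** *Let $K$ be of type* (i) *or* (ii), *and let $\varepsilon\le cN^{-1/2}$.*

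(a) *Suppose that any two processors can communicate directly. If a processor receives $t$ numbers in some linear protocol, it receives at most $Cp(1+t)$ numbers in the multipole protocol.*

(b) *Suppose that the processors form a connected network whose links have capacities at least $1$, and that some linear protocol loads each link with at most $\lambda$ times its capacity. Then the multipole protocol can be routed so as to load each link with at most $Cp(1+\lambda)\log(nN)$ times its capacity.*

*Proof.* Consider a set of processors, and let $S$ be the set of their points. When $u$ vanishes on $S$, their outputs are linear functions of the $t$ numbers that they receive from outside. Hence $\operatorname{rank}B(S,X\setminus S)\le t$, and (4.2) gives $|\partial S|\le C(1+t)$.

For a single processor, this proves (a). In the setting of (b), it shows that the number of edges of $H$ separated by any cut of the network is at most $C(1+\lambda)$ times the capacity of the cut. We route the edges of $H$ by Theorem 2 and send at most $Cp$ numbers along each path. ∎

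### 5.4. Discussion.

Our first example shows that the familiar costs on surfaces and in volumes cannot be lowered by any elimination scheme. Let $X$ be, up to scaling, a bi-Lipschitz image of a cubic grid of dimension $\delta\ge2$. The edges of the grid form a thin graph, for which $b(X)\ge cN^{1-1/\delta}$ by the isoperimetric inequality. Lemma 4 gives

$$W_2(X,\varepsilon)\ge cN^{3-3/\delta},$$

with constants depending on the distortion of the map. This is $cN^{3/2}$ for a surface and $cN^2$ for a three-dimensional volume, whatever the auxiliary unknowns and the ordering.

Our second example shows that the choice of the tree can change the exponent. Let $\gamma:[0,1]\to\mathbb R^2$ be a curve of von Koch type, for which $|\gamma(t)-\gamma(t')|$ is comparable to $|t-t'|^{1/\delta}$, with $1<\delta<2$. Let $X$ consist of the points $\gamma(i/N)$, $1\le i\le N$, and let the constants depend on $\gamma$.

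The pairs of consecutive points form a thin family, with lengths of order $N^{-1/\delta}$. A randomly shifted grid of squares of side $\operatorname{diam}X$ separates at least $cN^{1-1/\delta}$ of these pairs on average, and at most four squares meet $X$. By Theorem 4, the largest skeleton of such a square has expected size at least $cN^{1-1/\delta}-1$. Dense operations on it cost at least a multiple of $N^{3-3/\delta}$, and this exponent approaches $3/2$ as $\delta$ approaches 2.

On the other hand, let $\tau$ consist of the points on an arc. An edge of $\partial\tau$ with length between $r$ and $2r$ has an endpoint within $Cr$ of an end of the arc. Since $H$ is thin, $|\partial\tau|\le C\log N$. Halving the parameter interval repeatedly therefore gives $W_2=O(N\log^C(N/\varepsilon))$. The solver of Theorem 6 attains this order of cost without being given the parametrization.

## 6. Conclusions.

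For the kernels of section 2, and in the stated range of precision, the numerical rank of the interaction between two arbitrary sets is given by a count of closest pairs, to within a factor that depends only on the precision, the kernel, and the dimension. The ranks of all off-diagonal blocks of a kernel matrix are given in the same way by the cuts of one sparse graph. As a result, the best cost of recursive skeletonization, and of every elimination scheme in the sense of subsection 5.1, can be attained for each point set up to logarithmic factors.

Three questions remain open here. The first is how the rank moves between the two sides of (1.2) as the precision increases. The second is whether kernels that vanish in some directions, such as the double layer kernel, obey a similar law with a count that takes the normals into account. The third is whether any graph plays the role of $H$ for highly oscillatory kernels.

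## REFERENCES

[1] H. Abelson, *Lower bounds on information transfer in distributed computations*, J. ACM, 27 (1980), pp. 384–392.

[2] A. Agrawal, P. Klein, and R. Ravi, *Cutting down on fill using nested dissection: Provably good elimination orderings*, in Graph Theory and Sparse Matrix Computation, Springer, New York, 1993, pp. 31–55.

[3] B. Alpert, G. Beylkin, R. Coifman, and V. Rokhlin, *Wavelet-like bases for the fast solution of second-kind integral equations*, SIAM J. Sci. Comput., 14 (1993), pp. 159–184.

[4] Y. Aumann and Y. Rabani, *An O(log k) approximate min-cut max-flow theorem and approximation algorithm*, SIAM J. Comput., 27 (1998), pp. 291–301.

[5] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

[6] S. N. Bespamyatnikh, *An optimal algorithm for closest-pair maintenance*, Discrete Comput. Geom., 19 (1998), pp. 175–195.

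[7] M. Sh. Birman and M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb., 73 (1967), pp. 331–355.

[8] P. B. Callahan and S. R. Kosaraju, *A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields*, J. ACM, 42 (1995), pp. 67–90.

[9] S. Chandrasekaran, P. Dewilde, M. Gu, W. Lyons, and T. Pals, *A fast solver for HSS representations via sparse matrices*, SIAM J. Matrix Anal. Appl., 29 (2006), pp. 67–81.

[10] H. Cheng, Z. Gimbutas, P. G. Martinsson, and V. Rokhlin, *On the compression of low rank matrices*, SIAM J. Sci. Comput., 26 (2005), pp. 1389–1404.

[11] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987), pp. 325–348.

[12] S. Har-Peled and M. Mendel, *Fast construction of nets in low-dimensional metrics and their applications*, SIAM J. Comput., 35 (2006), pp. 1148–1184.

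[13] K. L. Ho and L. Greengard, *A fast direct solver for structured linear systems by recursive skeletonization*, SIAM J. Sci. Comput., 34 (2012), pp. A2507–A2532.

[14] K. L. Ho and L. Ying, *Hierarchical interpolative factorization for elliptic operators: Integral equations*, Comm. Pure Appl. Math., 69 (2016), pp. 1314–1353.

[15] A. J. Hoffman, M. S. Martin, and D. J. Rose, *Complexity bounds for regular finite difference and finite element grids*, SIAM J. Numer. Anal., 10 (1973), pp. 364–369.

[16] V. A. Kandappan, V. Gujjula, and S. Ambikasaran, *HODLR3D: Hierarchical matrices for N-body problems in three dimensions*, arXiv:2307.16303, 2023.

[17] R. Khandekar, S. Rao, and U. Vazirani, *Graph partitioning using single commodity flows*, J. ACM, 56 (2009), article 19.

[18] H. Le and C. Than, *Greedy spanners in Euclidean spaces admit sublinear separators*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2022.

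[19] N. Linial, E. London, and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica, 15 (1995), pp. 215–245.

[20] P. G. Martinsson and M. O'Neil, *Fast direct solvers*, arXiv:2511.07773, 2025.

[21] P. G. Martinsson and V. Rokhlin, *A fast direct solver for boundary integral equations in two dimensions*, J. Comput. Phys., 205 (2005), pp. 1–23.

[22] V. Minden, K. L. Ho, A. Damle, and L. Ying, *A recursive skeletonization factorization based on strong admissibility*, Multiscale Model. Simul., 15 (2017), pp. 768–796.

[23] R. Peng, *Approximate undirected maximum flows in O(m polylog(n)) time*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2016; arXiv:1411.7631.

[24] H. Räcke, C. Shah, and H. Täubig, *Computing cut-based hierarchical decompositions in almost linear time*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2014, pp. 227–238.

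[25] P. Raghavan and C. D. Thompson, *Randomized rounding: A technique for provably good algorithms and algorithmic proofs*, Combinatorica, 7 (1987), pp. 365–374.

[26] N. Robertson and P. D. Seymour, *Graph minors. II. Algorithmic aspects of tree-width*, J. Algorithms, 7 (1986), pp. 309–322.

[27] S.-H. Teng, *Provably good partitioning and load balancing algorithms for parallel adaptive N-body simulation*, SIAM J. Sci. Comput., 19 (1998), pp. 635–656.
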